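\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newenvironment{proof}{\begin{trivlist}
                       \item[]{\bf Proof.}
                       \hspace{0cm}}{\hfill $\Box$
                       \end{trivlist}}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Dynamical systems method and GMRES for linear\\
ill-posed equations with an unmatched adjoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An ill-posed linear equation $Au=f$ in Hilbert spaces, $\|A\|\le1$, is solved with
an operator $P=SA^*M+E$ in place of $A^*$. Here $\|E\|\le\eta\le1$, and $S$, $M$ are
bounded and coercive, with numerical ranges in sectors whose half-angles add up to
less than $\pi/2$. The operators $PA$ and $AP$ need not be selfadjoint, accretive,
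or of finite rank. A discrepancy principle, with a safeguard for $\eta>0$, is
justified for the Dynamical Systems Method (DSM), for its Euler scheme with a small
step, for AB-GMRES, and for BA-GMRES. The threshold factor must exceed a constant,
which equals $1$ for the first three methods if $M=I$. If the solution is
$(A^*A)^{\nu/2}w$, $\|w\|\le1$, and the noise level is $\delta\le1$, the error is
at most a constant times
$$
\delta^{\nu/(\nu+1)}+\sqrt{\|M-I\|\,\delta}+\|S-I\|+\eta^{\min(\nu,1)}.
$$
No deterministic or randomized algorithm has a better worst-case order if it
accesses $A$ and $P$ only through a dimension-independent number of products.
\end{abstract}

\section{Introduction}

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces,
$\|A\|\le1$, with null space $\mathcal N$. Consider a solvable equation
\begin{equation}\label{eq}
Au=f.
\end{equation}
The range of $A$ need not be closed, and only $f_\delta$ is known, where
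$\|f_\delta-f\|\le\delta$ and $\delta>0$. Hoang and Ramm \cite{HR} studied the
following form of the Dynamical Systems Method (see \cite{R}), together with its
Euler scheme:
\begin{align}
\dot u&=-P(Au-f_\delta), & u(0)&=0,\label{dsm}\\
u_{k+1}&=u_k-hP(Au_k-f_\delta), & u_0&=0.\label{euler}
\end{align}
They justified the discrepancy principle when $A$ has finite rank and the operators
$$
T:=PA,\qquad Q:=AP
$$
are selfadjoint and nonnegative.

Selfadjointness is usually lost when $P$ comes from an inexact factorization or
from a separate code. In tomography $P$ is an {\it unmatched back projector}, that
is, an approximation to $A^*$. Then $T$ may have eigenvalues with negative real
part, and \eqref{euler} may diverge \cite{ZG,EH,DHHR}. Hansen, Hayami and Morikuni
\cite{HHM} therefore proposed to use GMRES with the operator $Q$ or $T$. These
methods are called AB-GMRES and BA-GMRES, the letter B standing for our $P$. Their
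semi-convergence has been observed in experiments \cite{HHM,B}, but we know of no
error estimate for them under a stopping rule. There are two natural questions. Do
these methods regularize equation \eqref{eq}? How much accuracy must be lost when
$P$ is available and $A^*$ is not?

We answer both questions for
\begin{equation}\label{model}
P=SA^*M+E,\qquad \|E\|\le\eta\le1,
\end{equation}
where $S$ and $M$ satisfy Assumption A of Section~\ref{main}. Put
$\eps_1:=\|S-I\|$ and $\eps_2:=\|M-I\|$. Assumption A holds, for example, if
$\eps_1^2+\eps_2^2<1$. The methods use only products with $A$ and $P$. They stop
when $\|Au-f_\delta\|\le\tau\delta$, or when a safeguard depending on $\eta$ is
reached. Our results are as follows.

1) The methods \eqref{dsm}, \eqref{euler} with small $h$, AB-GMRES and BA-GMRES all
satisfy the same error estimate (Theorems \ref{tdsm} and \ref{tgmres}). For the
first three it suffices that $\tau>1+C\eps_2$. For BA-GMRES, $\tau$ must be
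sufficiently large. If $\eta=0$, all four converge to a solution of \eqref{eq} as
$\delta\to0$ (Theorem~\ref{trate}).

2) Let $y=|A|^\nu w$ solve \eqref{eq}, where $|A|=(A^*A)^{1/2}$, $\nu>0$,
$\|w\|\le\rho$ and $\delta\le\rho$. Then the error is at most a constant times
\begin{equation}\label{rate}
\mathcal R:=\rho^{\frac1{\nu+1}}\delta^{\frac\nu{\nu+1}}+\sqrt{\eps_2\rho\delta}
+\eps_1\rho+\eta^{\min(\nu,1)}\rho
\end{equation}
(Theorem~\ref{trate}). The DSM and AB-GMRES need no knowledge of $\nu$ or $\rho$.
For the other two methods the allowed $h$ or $\tau$ depends on an upper bound for
$\nu$.

3) The order \eqref{rate} is optimal among all algorithms, randomized or not, that
use a dimension-independent number of products with $A$ and $P$
(Theorem~\ref{tlow}).

4) Let $S=M=I$, $\nu\le1$ and $\eta\le c(\delta/\rho)^{1/(\nu+1)}$ with a small
constant $c$. Then AB-GMRES with the ordinary discrepancy principle, for any
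$\tau>1$, has the classical optimal order of error and takes
$O((\rho/\delta)^{1/(\nu+1)})$ steps. For $\nu=\rho=1$, an arbitrary error of size
$c\sqrt\delta$ in the adjoint therefore changes neither bound.

For $P=A^*$, AB-GMRES is the conjugate gradient method for the normal equation, and
its order optimality is due to Nemirovskii \cite{N}; see also \cite{H,EHN}. The
classical theory of perturbed operators \cite{N,VV} uses an $\eta$-approximation of
$A$ together with its exact adjoint, and gives the larger error
$O((\delta+\eta)^{\nu/(\nu+1)})$. Calvetti, Lewis and Reichel \cite{CLR} proved a
regularization theorem for GMRES, assuming finite termination on the exact data.
Linear methods with sectorial operators were analyzed by Plato \cite{P} and, for
Kaczmarz iterations, by Kindermann and Leit\~ao \cite{KL}. Donatelli and Hanke
\cite{DH} treat a mismatch of the type $A^*M$ by a different, nonstationary method.
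Lower bounds for algorithms with no access to the adjoint are given in \cite{DEM}.

The main new tool is Theorem~\ref{tkey}, which bounds the zeros of a minimal
residual polynomial away from the origin. It replaces the orthogonality and
interlacing arguments of \cite{N,H}, and uses only resolvent estimates. It does not
require the origin to lie outside the interior of the numerical range.

Section~\ref{main} contains the statements and proofs. Section~\ref{ex} gives
examples.

\section{Formulation and results}\label{main}

The spaces are complexified whenever spectra or numerical ranges are used.

\medskip\noindent
{\bf Assumption A.} {\it The operator $P$ has the form \eqref{model}. There are
$\Lambda\ge1$ and $\omega_1,\omega_2\ge0$, with $\omega:=\omega_1+\omega_2<\pi/2$,
such that $\|S\|,\|M\|\le\Lambda$ and, for all unit vectors $u$ and $v$,}
$$
\re\langle Su,u\rangle\ge\Lambda^{-1},\quad |\arg\langle Su,u\rangle|\le\omega_1,
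\quad
\re\langle Mv,v\rangle\ge\Lambda^{-1},\quad |\arg\langle Mv,v\rangle|\le\omega_2.
$$

If $\eps_1^2+\eps_2^2<1$, one can take $\omega_i=\arcsin\eps_i$. Assumption A is in
force in all statements of this section except Theorem~\ref{tlow}.

Fix an integer $n\ge1$. Unless more is said, constants depend only on $\omega$,
$\Lambda$ and $n$. A constant $C_L$ may depend also on $L$. We set
$\eta^{-2}=\infty$ if $\eta=0$, and
$$
\theta:=\tfrac12(\omega+\tfrac\pi2),\qquad R_0:=4(\Lambda^2+1)^2,\qquad
Q_0:=ASA^*M,\qquad \xi:=f_\delta-f.
$$
Let $y$ be any solution of \eqref{eq}. Each of our methods produces
$u=q(T)Pf_\delta$ with an entire function $q$. We call
$p(\lambda):=1-\lambda q(\lambda)$ its residual function. Since $AT=QA$ and
$TP=PQ$,
\begin{equation}\label{repr}
u-y=-p(T)y+q(T)P\xi,\qquad v:=f_\delta-Au=p(Q)f_\delta.
\end{equation}

\subsection{Exact data}

For $\sigma>0$ let
$$
\Omega_\sigma:=\{|\lambda|<\sigma^2\}\cup\{|\arg\lambda|<\theta,\ |\lambda|<R_0\},
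\qquad
[g]_\sigma:=\sigma^{-2}\max_{\lambda\in\partial\Omega_\sigma}|\lambda g(\lambda)|.
$$
For $E=0$, estimate \eqref{res} below is the known resolvent estimate for perturbed
Dirac operators \cite{AKM}. We prove it in the form that we need.

\begin{lem}\label{lres}
There is a constant $K_0\ge2$ with the following property. Call $\sigma>0$
admissible if $\sigma\ge K_0\eta$. For admissible $\sigma$ the spectra of $T$ and
$Q$ lie in $\Omega_\sigma$, and for $\lambda\notin\Omega_\sigma$
\begin{equation}\label{res}
\begin{gathered}
\|(\lambda-T)^{-1}\|+\|(\lambda-Q)^{-1}\|\le C|\lambda|^{-1},\\
\|A(\lambda-T)^{-1}\|+\|(\lambda-T)^{-1}P\|\le C|\lambda|^{-1/2},\\
\|(\lambda-Q)^{-1}-(\lambda-Q_0)^{-1}\|\le C\eta|\lambda|^{-3/2}.
\end{gathered}
\end{equation}
If $g$ is holomorphic near $\overline{\Omega_\sigma}$, then
\begin{equation}\label{calc}
\begin{gathered}
\|g(T)\|+\|g(Q)\|\le C[g]_\sigma,\qquad
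\|Ag(T)\|+\|g(T)P\|\le C\sigma[g]_\sigma,\\
\|g(Q)-g(Q_0)\|\le C\eta\sigma^{-1}[g]_\sigma.
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
Let $\lambda\notin\Omega_\sigma$ and $z^2=\lambda$. On $H_1\oplus H_2$ define
$$
D:=\begin{pmatrix}0&P\\A&0\end{pmatrix},\quad
D_0:=\begin{pmatrix}0&SA^*M\\A&0\end{pmatrix},\quad
Z:=\begin{pmatrix}zS^{-1}&-A^*\\-A&zM^{-1}\end{pmatrix}.
$$
We show first that $\|(z-D_0)^{-1}\|\le C/|z|$. If $|\lambda|\ge R_0$, this follows
from $\|D_0\|\le|z|/2$. Otherwise $|\arg\lambda|\ge\theta$. If $Z(u,v)=(g_1,g_2)$,
then
$$
\langle g_1,u\rangle-\langle v,g_2\rangle
=z\langle S^{-1}u,u\rangle-\bar z\langle v,M^{-1}v\rangle.
$$
The two products on the right have moduli at least $|z|\Lambda^{-3}\|u\|^2$ and
$|z|\Lambda^{-3}\|v\|^2$. Since $z/\bar z=\lambda/|\lambda|$, the angle between them
is at least $\theta-\omega$. Hence
$$
\|Z(u,v)\|\ge|z|\Lambda^{-3}\sin\tfrac{\theta-\omega}2\,\|(u,v)\|.
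$$
The operator $Z^*$ has the same form, so $Z$ is invertible. The claim follows from
$z-D_0=\operatorname{diag}(S,I)\,Z\operatorname{diag}(I,M)$.

We have $\|D-D_0\|\le\eta\le|z|/K_0$. For large $K_0$ the Neumann series gives
$$
\|(z-D)^{-1}\|\le C|z|^{-1},\qquad
\|(z-D)^{-1}-(z-D_0)^{-1}\|\le C\eta|z|^{-2}.
$$
This holds for both square roots $z$. Thus $\lambda-D^2$ is invertible, where
$D^2=\operatorname{diag}(T,Q)$, and
$$
(z-D)^{-1}=\begin{pmatrix}z(\lambda-T)^{-1}&(\lambda-T)^{-1}P\\
A(\lambda-T)^{-1}&z(\lambda-Q)^{-1}\end{pmatrix}.
$$
This proves \eqref{res}. The curve $\partial\Omega_\sigma$ consists of at most two
circular arcs and two radial segments, all in $|\lambda|\ge\sigma^2$. So
$\int_{\partial\Omega_\sigma}|\lambda|^{-a}|d\lambda|\le C\sigma^{2-2a}$ for
$a=\frac32,2,\frac52$. Cauchy's formula now yields \eqref{calc}.
\end{proof}

Fix a number $\gamma$ such that
\begin{equation}\label{gamma}
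\|e^{-tQ_0}\|\le\gamma,\qquad t\ge0.
\end{equation}
One may take $\gamma=1+C\eps_2$. Indeed, $Q_1:=ASA^*$ is accretive, so
$\|e^{-tQ_1}\|\le1$. Lemma~\ref{lres} applies to $Q_0$ and $Q_1$ for every
$\sigma>0$, and shows that
$$
(\lambda-Q_0)^{-1}-(\lambda-Q_1)^{-1}=(\lambda-Q_1)^{-1}Q_1(M-I)(\lambda-Q_0)^{-1}
$$
has norm at most $C\eps_2/|\lambda|$. It remains to integrate against
$e^{-t\lambda}$ over $\partial\Omega_\sigma$ with $\sigma=t^{-1/2}$.

For admissible $\sigma$ put
$$
d_\sigma(\lambda):=1+\lambda/\sigma^2,\qquad J_\sigma:=d_\sigma(T)^{-1},\qquad
\beta(\sigma):=\|J_\sigma^ny\|.
$$
Thus $\beta(\sigma)$ is the error, for exact data, after $n$ implicit Euler steps
of length $\sigma^{-2}$ for \eqref{dsm}. Taking $\lambda=-\sigma^2$ in \eqref{res}
gives
\begin{equation}\label{J}
\|J_\sigma\|\le C,\qquad \|AJ_\sigma\|+\|J_\sigma P\|\le C\sigma,\qquad
\|TJ_\sigma\|\le C\sigma^2.
\end{equation}

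\begin{lem}\label{lbias}
Let $\sigma$ be admissible.

(a) If $\sigma'\le\sigma$ is admissible, then $\beta(\sigma')\le C\beta(\sigma)$.

(b) Equation \eqref{eq} has exactly one solution in $S\mathcal N^\perp$. If $y$ is
this solution and $\eta=0$, then $\beta(\sigma)\to0$ as $\sigma\to0$.

(c) If $y=|A|^\nu w$, $\|w\|\le\rho$ and $0<\nu\le2n$, then
$$
\beta(\sigma)\le C\rho(\sigma^\nu+\eps_2\sigma+\eps_1+\eta).
$$
\end{lem}

\begin{proof}
(a) The operator
$J_{\sigma'}J_\sigma^{-1}=J_{\sigma'}+(\sigma'/\sigma)^2(I-J_{\sigma'})$ has norm at
most $C$.

(b) The compression of $S$ to $\mathcal N^\perp$ is coercive, hence invertible.
This gives the first statement. For $\eta=0$ the range of $P$ is dense in
$S\mathcal N^\perp$, so the second statement follows from \eqref{J}.

(c) The case $\sigma>1$ follows from \eqref{J}, so let $\sigma\le1$. Let $x_0$ be
the spectral projection of $y$ for the operator $|A|$ and the interval
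$[\sigma,1]$. Put $x_j:=\sigma^{2j}|A|^{-2j}x_0$. By the spectral theorem,
$$
\|y-x_0\|+\|x_n\|\le2\rho\sigma^\nu,\quad \|x_j\|\le\rho,\quad
\sigma^{-2}\|Ax_{j+1}\|\le\rho\max(1,\sigma^{\nu-1}).
$$
Formula \eqref{model} implies
$$
A^*A=T+P(M^{-1}-I)A-EM^{-1}A+(I-S)A^*A.
$$
Apply this to $\sigma^{-2}x_{j+1}$ and multiply by $J:=J_\sigma$. Since
$\sigma^{-2}A^*Ax_{j+1}=x_j$ and $\sigma^{-2}JT=I-J$, we obtain from \eqref{J}
$$
\|Jx_j-(I-J)x_{j+1}\|\le
C\rho\big((\eps_2\sigma+\eta)\max(1,\sigma^{\nu-1})+\eps_1\big).
$$
As $\eta\le\sigma$ and $\eps_2\le\Lambda+1$, the right side is at most
$C\rho(\sigma^\nu+\eps_2\sigma+\eps_1+\eta)$. The result follows from
$$
J^nx_0=(I-J)^nx_n+\sum_{j=0}^{n-1}(I-J)^jJ^{n-1-j}\big(Jx_j-(I-J)x_{j+1}\big).
$$
\end{proof}

\subsection{Noisy data}

The next lemma needs only an exponential bound on the residual function, which may
be very large on the spectrum. The DSM semigroup takes the place of the spectral
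cut-off used in the selfadjoint theory \cite{N,H}.

\begin{lem}\label{lerr}
Let $\sigma$ be admissible, and let $u$, $v$ be as in \eqref{repr}. Suppose that
$|p(\lambda)|\le e^{L|\lambda|/\sigma^2}$ for all $\lambda\in\mathbb C$. Then
\begin{align}
\|u-y\|&\le C_L\big(\beta(\sigma)+(\delta+\|v\|)/\sigma\big),\label{err}\\
\|v\|&\le C_L\big(\delta+\sigma\beta(\sigma)+\|Pv\|/\sigma\big).\label{err2}
\end{align}
\end{lem}

\begin{proof}
Let $t:=(L+1)/(\sigma^2\cos\theta)$, $\phi(\lambda):=e^{-t\lambda}$ and
$\psi:=(1-\phi)/\lambda$. At each point of $\partial\Omega_\sigma$, either
$|\lambda|=\sigma^2$ or $|\arg\lambda|\le\theta$. So
$|\phi|+|\phi p|\le C_Le^{-|\lambda|/\sigma^2}$ there, and
$$
[\phi p]_\sigma+[\phi pd_\sigma^n]_\sigma\le C_L,\qquad
[\psi]_\sigma+[\phi q]_\sigma\le C_L\sigma^{-2}.
$$
Using $1=\lambda\psi+\phi$, $A(u-y)=\xi-v$ and \eqref{repr}, we write
\begin{align*}
u-y&=\psi(T)P(\xi-v)-(\phi pd_\sigma^n)(T)J_\sigma^ny+(\phi q)(T)P\xi,\\
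v&=A\psi(T)Pv+A(\phi pd_\sigma^n)(T)J_\sigma^ny+(\phi p)(Q)\xi.
\end{align*}
Estimating each term by \eqref{calc} gives \eqref{err} and \eqref{err2}.
\end{proof}

We also need some functions whose residuals are known to be small. Put
$h_1:=\cos\theta/R_0$. Let $e_{t,0}(\lambda):=e^{-t\lambda}$, and let
$e_{t,h}(\lambda):=(1-h\lambda)^{t/h}$ if $h>0$ and $t/h$ is a nonnegative integer.
These are the residual functions of \eqref{dsm} and \eqref{euler}.

\begin{lem}\label{lcomp}
Let $\sigma$ be admissible. The estimates
\begin{align}
\|p(Q)f_\delta\|&\le(\gamma+Ch+C_L\eta/\sigma)\delta+C_L\sigma\beta(\sigma),
\label{c1}\\
\|p(T)Pf_\delta\|&\le C_L\sigma\big(\delta+\sigma\beta(\sigma)\big)\label{c2}
\end{align}
hold in the following cases, with $h=0$ and $L=1$ in (a) and (c):

(a) $p=d_\sigma^{-n-1}$;

(b) $p=e_{t,h}$, where $0\le h\le h_1$, $t\ge0$ and
$\sigma^{-2}-1\le t\le L\sigma^{-2}$;

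(c) $S=M=I$, $\sigma\le1$, and $p$ is a suitable polynomial of degree at most
$C/\sigma$ with $p(0)=1$.
\end{lem}

\begin{proof}
Since $f_\delta=Ay+\xi$, it suffices to show that
\begin{equation}\label{four}
\begin{gathered}
\|p(Q)\|\le\gamma+Ch+C_L\eta/\sigma,\qquad \|p(T)P\|\le C_L\sigma,\\
\|A(pd_\sigma^n)(T)\|\le C_L\sigma,\qquad \|T(pd_\sigma^n)(T)\|\le C_L\sigma^2.
\end{gathered}
\end{equation}

(a) The operator $d_\sigma(Q_0)^{-n-1}$ is an average of the operators $e^{-tQ_0}$,
so its norm is at most $\gamma$. Now use the last line of \eqref{res}, and
\eqref{J}.

(b) If $|\arg\lambda|\le\theta$ and $|\lambda|\le R_0$, then
$|1-h\lambda|^2\le1-h|\lambda|\cos\theta$. Therefore
$|p(\lambda)|\le C_L\exp(-\frac12|\lambda|\sigma^{-2}\cos\theta)$ on
$\partial\Omega_\sigma$. By \eqref{calc}, the last three bounds in \eqref{four}
hold, and $\|p(Q)-p(Q_0)\|\le C_L\eta/\sigma$. In the same truncated sector, for
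$t=kh$,
$$
|(1-h\lambda)^k-e^{-kh\lambda}|\le
\tfrac12kh^2|\lambda|^2e^{-\frac12(k-1)h|\lambda|\cos\theta}\le Ch|\lambda|.
$$
Integrate this against the resolvent of $Q_0$ over $\partial\Omega_{\sigma'}$ and
let $\sigma'\to0$. The result is $\|p(Q_0)-e^{-tQ_0}\|\le Ch$, which gives the first
bound.

(c) Choose an odd integer $m\in[1/\sigma,3/\sigma]$ and set
$$
F(z):=\frac{\sin(m\arcsin(z/3))}{mz/3},\qquad p(z^2):=F(z)^{2n+4}.
$$
Then $F$ is an even polynomial of degree $m-1$, $F(0)=1$, and $|F|\le1$ on
$[-1,1]$. Let $\Gamma$ be the boundary of the rectangle $|\re z|\le2$,
$|\im z|\le\sigma$. On $\Gamma$ one has $|\im\arcsin(z/3)|\le C\sigma$, so
$|F(z)|\le C\sigma/|z|$.

The operator $D_0$ from Lemma~\ref{lres} is now selfadjoint with norm at most $1$,
and $\|D-D_0\|\le\eta\le\sigma/2$. So $\Gamma$ encloses both spectra. On $\Gamma$
the two resolvents have norm at most $2/\sigma$ and differ by at most
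$2\eta/\sigma^2$. Since $\int_\Gamma|z|^{-2}|dz|\le C/\sigma$, Cauchy's formula
gives
$$
\|p(D^2)-p(D_0^2)\|\le C\eta/\sigma,\qquad
\|D^i(pd_\sigma^l)(D^2)\|\le C\sigma^i\quad(0\le i\le2,\ 0\le l\le n).
$$
Also $\|p(D_0^2)\|\le1\le\gamma$. The blocks of these operators yield \eqref{four}.
\end{proof}

\subsection{Discrepancy principle}

We stop \eqref{dsm} at the first $t$ for which
$$
\|Au(t)-f_\delta\|\le\tau\delta\quad\text{or}\quad t=\eta^{-2}.
$$
We stop \eqref{euler} at the first $k$ for which $\|Au_k-f_\delta\|\le\tau\delta$ or
$(k+1)h>\eta^{-2}$. In both rules the second condition is called the safeguard. The
result is denoted by $u_\delta$.

\begin{thm}\label{tdsm}
Let $\tau>\gamma$. There are positive constants $C_*$, $C'$, $h_0$, depending only
on $\omega,\Lambda,n,\gamma,\tau$, such that the following holds for \eqref{dsm},
and for \eqref{euler} with $0<h\le h_0$. The process stops. For every solution $y$
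of \eqref{eq} and every positive $\sigma_*\ge C_*\eta$,
\begin{equation}\label{oracle}
\|u_\delta-y\|\le C'W,\qquad W:=\beta(\sigma_*)+\delta/\sigma_*.
\end{equation}
If $C_*\eta W\le\delta$, then $\|Au_\delta-f_\delta\|\le\tau\delta$, so the
safeguard can be omitted.
\end{thm}

\begin{proof}
Let $K\ge K_0$ be a large constant with $K^{-2}\le h_1$. Put $C_*:=K^2$,
$h_0:=K^{-2}$, and
\begin{equation}\label{sigma}
\sigma:=\max\Big(K\eta,\frac{\delta}{KW}\Big).
\end{equation}
Then $\sigma$ is admissible and $\sigma\le\sigma_*$. By \eqref{sigma} and
Lemma~\ref{lbias}(a),
\begin{equation}\label{basic}
\delta\le K\sigma W,\qquad K^2\sigma^{-2}\le\eta^{-2},\qquad
\beta(\sigma')\le CW\ \text{ for admissible }\sigma'\le\sigma.
\end{equation}
We distinguish two cases:
$$
\text{I: } K^2\eta W\le\delta,\ \text{so that }\sigma W=\delta/K;\qquad
\text{II: } K^2\eta W>\delta,\ \text{so that }\sigma=K\eta.
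$$
For $L=1$ and $h\le K^{-2}$, the right side of \eqref{c1} is at most
\begin{equation}\label{Delta}
\Delta:=(\gamma+C_2/K)\delta+C_2\sigma W,
\end{equation}
where $C_2$ does not depend on $K$. Put $\tau':=(\tau+\gamma)/2$, and take $K$ so
large that $\gamma+2C_2/K\le\tau'$. Then $\Delta\le\tau'\delta$ in case I.

Let $t_\delta$ be the stopping time, with $t=kh$ for \eqref{euler}, and let $v$ be
the final residual. In case I, apply Lemma~\ref{lcomp}(b) at a time
$t\in[\sigma^{-2}-1,\sigma^{-2}]$, $t\ge0$, which for \eqref{euler} is a multiple of
$h$. The residual at this time is at most $\tau\delta$, and the safeguard does not
act earlier. Thus $t_\delta\le\sigma^{-2}$ and $\|v\|\le\tau\delta$.

In case II, $t_\delta\le\eta^{-2}=K^2\sigma^{-2}$. Either $\|v\|\le\tau\delta$, or
$t_\delta\ge\eta^{-2}-1$ and Lemma~\ref{lcomp}(b) applies with $L=K^2$.

In both cases \eqref{basic} shows that $\delta+\|v\|$ is at most a constant times
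$\sigma W$. Since $|e_{t,h}(\lambda)|\le e^{t|\lambda|}$, estimate \eqref{err} with
$L=K^2$ gives \eqref{oracle}. This proves Theorem~\ref{tdsm}.
\end{proof}

\subsection{Minimal residual iterations}

The $k$-th iterate of \eqref{euler} lies in the span of
$Pf_\delta,TPf_\delta,\dots,T^{k-1}Pf_\delta$. AB-GMRES chooses $u_k$ in this space
so as to minimize $\|v_k\|$, where $v_k:=f_\delta-Au_k$. BA-GMRES minimizes
$\|Pv_k\|$.

Let $\Pi_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. The
residual polynomial $p_k$ minimizes $\|p(B)x\|$ over $\Pi_k$, where
$$
(B,x)=(Q,f_\delta)\ \text{ for AB-GMRES},\qquad
(B,x)=(T,Pf_\delta)\ \text{ for BA-GMRES}.
$$
Since $B$ and $x$ are real, the minimum is the same for real and complex
coefficients. If there are several real minimizers, any of them may be used.

For $p\in\Pi_k$ with zeros $\zeta_j$, counted with multiplicity, let
\begin{equation}\label{type}
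s(p):=\sum_j|\zeta_j|^{-1},\qquad\text{so that}\quad
|p(\lambda)|\le e^{s(p)|\lambda|}.
\end{equation}
For \eqref{euler} this number is the time $kh$. For GMRES the zeros are the
harmonic Ritz values, so $s_k:=s(p_k)$ is computable. The next theorem says that
$s(p)$ is $O(\sigma^{-2})$ as long as the minimal residual of the {\it preceding}
step exceeds that of Lemma~\ref{lcomp}(a) by a fixed factor. Moving zeros towards a
convex set is an idea that goes back to Fej\'er \cite{F}. Here we move them so that
their distances from the vertex of a sector are preserved.

\begin{thm}\label{tkey}
There are constants $K_1\ge K_0$ and $C_1$ with the following property. Let $B=T$
or $B=Q$, let $x$ be any vector, and let $m:=\min_{r\in\Pi_k}\|r(B)x\|$. Suppose
that $p\in\Pi_{k+1}$ and $\|p(B)x\|\le m$. Then, for every positive
$\sigma\ge K_1\eta$,
\begin{equation}\label{key}
\sigma^2s(p)\,\big(m-\|d_\sigma(B)^{-n-1}x\|\big)\le C_1m.
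\end{equation}
\end{thm}

\begin{proof}
We may assume that $s:=s(p)>0$. Put $\kappa:=\frac14\sigma^2\cos\theta$, and let
$G$ be the closed sector $\{|\arg(\lambda+\kappa)|\le\theta\}$, vertex included. It
contains $\overline{\Omega_{\sigma_0}}$, where $\sigma_0^2:=\kappa\sin\theta$.
Choose $K_1$ so that $\sigma_0$ is admissible.

First we move the zeros of $p$ into $G$. For a zero $\zeta$, start from the point
$\zeta+\kappa$. If its real part is negative, reflect it in the imaginary axis. If
the argument of the resulting point exceeds $\theta$ in modulus, rotate it about
the origin to the nearer of the rays $\arg z=\pm\theta$. Call the final point
$\hat\zeta+\kappa$. Both operations preserve the modulus, and neither increases the
distance to any point of the sector $|\arg z|\le\theta$. Thus
\begin{equation}\label{move}
\hat\zeta\in G,\qquad |\hat\zeta+\kappa|=|\zeta+\kappa|,\qquad
|\lambda-\hat\zeta|\le|\lambda-\zeta|\quad(\lambda\in G),
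\end{equation}
and $\hat\zeta=\zeta$ if $\zeta\in G$. Define
$$
\hat p(\lambda):=\prod_j\frac{\hat\zeta_j-\lambda}{\zeta_j},\qquad
\Phi:=\hat p/p.
$$
The rational function $\Phi$ has no poles in $G$, and $|\Phi|\le1$ on $G$.

Next we show that $\hat p$ is large near $-\sigma^2$. Let
$|\mu+\sigma^2|\le\kappa$. By \eqref{move},
$$
|\hat\zeta-\mu|\ge|(\hat\zeta+\kappa)+\sigma^2|-2\kappa
\ge|\zeta+\kappa|+\sigma^2\cos\theta-2\kappa\ge|\zeta|+\kappa.
$$
Therefore
\begin{equation}\label{large}
|\hat p(\mu)|\ge\prod_j(1+\kappa/|\zeta_j|)\ge\kappa s.
\end{equation}

Finally we lower the degree. Let $a=\sum_{i=0}^na_id_\sigma^i$ be the Taylor
polynomial of degree $n$ of $1/\hat p$ at $-\sigma^2$. By \eqref{large} and
Cauchy's estimates, $|a_i|\le C/(\sigma^2s)$. The function
$$
\tilde p:=\frac{1-a\hat p}{d_\sigma^{n+1}}=d_\sigma^{-n-1}-gp,\qquad
g:=\Phi\sum_{i=0}^na_id_\sigma^{\,i-n-1},
$$
is a polynomial of degree at most $k$. On $G$ one has
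$1+|\lambda|/\sigma^2\le C|d_\sigma(\lambda)|$. Hence
$|g(0)|+[g]_{\sigma_0}\le C/(\sigma^2s)$, and \eqref{calc} gives
$$
|g(0)|+\|g(B)\|\le C_1/(\sigma^2s).
$$
Since $\tilde p(0)=1-g(0)$, the definition of $m$ implies
$$
m(1-|g(0)|)\le m|\tilde p(0)|\le\|\tilde p(B)x\|
\le\|d_\sigma(B)^{-n-1}x\|+\|g(B)\|\,m.
$$
The last two estimates give \eqref{key}. This proves Theorem~\ref{tkey}.
\end{proof}

\subsection{Minimal residual iterations stopped by the discrepancy principle}

We stop either version of GMRES at the first $k\ge0$ for which
\begin{equation}\label{stop}
\|Au_k-f_\delta\|\le\tau\delta\quad\text{or}\quad\max(k,s_{k+1})>\eta^{-2},
\end{equation}
and put $u_\delta:=u_k$. Again the second condition is the safeguard. It is void if
$\eta=0$.

\begin{thm}\label{tgmres}
Let $\tau>\gamma$ for AB-GMRES. For BA-GMRES let $\tau\ge\tau_0$, where $\tau_0$ is
a suitable constant depending only on $\omega,\Lambda,n$. Then all the conclusions
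of Theorem~\ref{tdsm} hold for the rule \eqref{stop}, with suitable $C_*$ and $C'$.
The stopping index satisfies
$$
k\le1+C'(W/\delta)^2.
$$
If $S=M=I$ and $C_*\eta W\le\delta$, then $k\le1+C'W/\delta$.
\end{thm}

\begin{proof}
We keep \eqref{sigma}, \eqref{basic}, $C_*=K^2$, and cases I and II. Now $K\ge K_1$
and $K^{-2}\le h_1$. For each method we shall call certain indices {\it early}, in
such a way that:

(i) if $j$ is early, then $\max(j,s_{j+1})\le K^2\sigma^{-2}$;

(ii) if $j$ is not early and the process has not stopped before $j$, then $\|v_j\|$
is at most a constant times $\sigma W$, and in case I also $\|v_j\|\le\tau\delta$.

\smallskip
{\it AB-GMRES.} Take $\Delta$ and $\tau'$ as in the proof of Theorem~\ref{tdsm}, so
that $\Delta\le\tau'\delta$ in case I. Put $\vartheta:=\tau/\tau'>1$, and require
also that $K^2\ge C_1\vartheta/(\vartheta-1)$. Call $j$ early if
$\|v_j\|>\vartheta\Delta$. Property (ii) follows from \eqref{basic} and
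\eqref{Delta}.

If $j>K^2\sigma^{-2}$, use the polynomial $e_{t,h}\in\Pi_j$ with $t=\sigma^{-2}$ and
$h=t/j\le K^{-2}$. By Lemma~\ref{lcomp}(b) and minimality, $\|v_j\|\le\Delta$, so
$j$ is not early. If $j$ is early, apply Theorem~\ref{tkey} with $m=\|v_j\|$ and
$p=p_{j+1}$. Lemma~\ref{lcomp}(a) gives
$\|d_\sigma(Q)^{-n-1}f_\delta\|\le\Delta<m/\vartheta$. Hence
$s_{j+1}\le K^2\sigma^{-2}$, and (i) holds.

\smallskip
{\it BA-GMRES.} Fix $K$ with $K^2\ge2C_1$, independently of $\tau$. Put
$m_j:=\|Pv_j\|$ and $\Delta':=\delta+\sigma W$. For $L=1$ and any admissible
$\sigma'\le\sigma$, the right side of \eqref{c2}, taken at $\sigma'$, is at most
$C_3\sigma'\Delta'$. Theorem~\ref{tkey} applies to both $p_j$ and $p_{j+1}$ with
$m=m_j$. Together with Lemma~\ref{lcomp}(a), it shows that for positive
$\sigma'\in[K\eta,\sigma]$
\begin{equation}\label{ba}
m_j\ge2C_3\sigma'\Delta'\quad\Longrightarrow\quad
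\max(s_j,s_{j+1})\le(K/\sigma')^2.
\end{equation}
Call $j$ early if $m_j\ge2C_3\sigma\Delta'$. If $j>K^2\sigma^{-2}$, then
$m_j\le C_3\sigma\Delta'$ by Lemma~\ref{lcomp}(b), as above. This and \eqref{ba}
prove (i).

Let $j$ be as in (ii), and put
$$
\sigma':=\max\big(K\eta,\ m_j/(2C_3\Delta')\big)\le\sigma.
$$
If $\sigma'=K\eta>0$, then $s_j\le\eta^{-2}=(K/\sigma')^2$, because either $j=0$ or
the safeguard did not act at $j-1$. If $\sigma'>K\eta$, then
$s_j\le(K/\sigma')^2$ by \eqref{ba}. If $\sigma'=0$, replace it by a number in
$(0,\sigma]$ so small that the same bound holds. In every case
$m_j\le2C_3\sigma'\Delta'$. Estimate \eqref{err2}, taken at $\sigma'$ with $L=K^2$,
now gives $\|v_j\|\le C_4\Delta'$. We always have $\Delta'\le(K+1)\sigma W$, and in
case I we have $\Delta'\le2\delta$. So (ii) holds with $\tau_0:=2C_4$.

\smallskip
{\it Conclusion.} Every index $j$ at which the process continues satisfies
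$\max(j,s_{j+1})\le K^2\sigma^{-2}$. In case I this is because $j$ is early, by
(ii). In case II it follows from \eqref{stop}. Hence the process stops at some $k$,
and
$$
k\le1+K^2\sigma^{-2},\qquad s_k\le K^2\sigma^{-2}.
$$
If $\|v_k\|>\tau\delta$, then the safeguard has acted, so $k$ is not early, by (i)
and \eqref{basic}. By (ii), this cannot happen in case I. In all cases
$\delta+\|v_k\|$ is at most a constant times $\sigma W$. Now \eqref{type} and
\eqref{err} give \eqref{oracle}. The first bound on $k$ follows from
$1/\sigma\le KW/\delta$.

Suppose that $S=M=I$ and case I holds. If $\sigma\le1$, the polynomial of
Lemma~\ref{lcomp}(c) shows that no $j\ge C/\sigma$ is early, so $k\le1+C/\sigma$.
If $\sigma>1$, then $k\le1+K^2/\sigma$. This proves Theorem~\ref{tgmres}.
\end{proof}

\subsection{Convergence rates and their optimality}

\begin{thm}\label{trate}
Let $u_\delta$ be given by any of the four methods, with $\tau$ and $h$ as in
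Theorems \ref{tdsm} and \ref{tgmres}.

(a) If $\eta=0$, then $u_\delta$ converges, as $\delta\to0$, to the solution of
\eqref{eq} that lies in $S\mathcal N^\perp$. This is the minimal-norm solution if
$S=I$ or $A$ is injective.

(b) Let $y=|A|^\nu w$, $\|w\|\le\rho$, $0<\nu\le2n$ and $\delta\le\rho$. Then
$\|u_\delta-y\|\le C''\mathcal R$, with $\mathcal R$ as in \eqref{rate}. The
safeguard can be omitted if $C''\eta\mathcal R\le\delta$. Here $C''$ depends only
on $\omega,\Lambda,n,\gamma,\tau$.
\end{thm}

\begin{proof}
For (a), take $\sigma_*=\sqrt\delta$ in \eqref{oracle} and use
Lemma~\ref{lbias}(b). For (b), take
$$
\sigma_*:=\max(C_*\eta,\sigma_1),\qquad
\sigma_1:=\min\Big((\delta/\rho)^{\frac1{\nu+1}},\
\big(\delta/(\eps_2\rho)\big)^{\frac12}\Big),
$$
omitting the last entry if $\eps_2=0$. Each of the numbers $\delta/\sigma_1$,
$\rho\sigma_1^\nu$, $\eps_2\rho\sigma_1$, $\rho\eta^\nu$ and $\rho\eta$ is at most
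$\mathcal R$. By Lemma~\ref{lbias}(c), $W$ is at most a constant times
$\mathcal R$. This proves Theorem~\ref{trate}.
\end{proof}

The rules for the DSM and AB-GMRES do not involve $n$, so for these methods (b)
holds for every $\nu>0$. Under the assumptions of statement 4) of the Introduction,
$\gamma=1$ and $\mathcal R\le2\rho^{1/(\nu+1)}\delta^{\nu/(\nu+1)}$. That statement
therefore follows from (b) and the last bound of Theorem~\ref{tgmres}.

In the setting of (b), the proofs bound the number of products with $A$ and $P$ in
the three iterative methods independently of the dimension. We now show that no
method with this property has a smaller order of error.

\begin{thm}\label{tlow}
Let $\nu>0$, $0<\delta\le\rho$, $\eps_1,\eps_2,\eta\in[0,1]$, and let $N\ge1$ be an
integer. Consider a deterministic or randomized algorithm on $\mathbb R^{2N+1}$. It
is given these numbers and $f_\delta$, applies $A$ or $P$ to at most $N$ adaptively
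chosen vectors, and returns a vector $u$. Then there are $A$, $P=SA^*M+E$,
$y=|A|^\nu w$ and $f_\delta$ with
\begin{gather*}
\|A\|\le1,\quad\|S-I\|\le\eps_1,\quad\|M-I\|\le\eps_2,\quad\|E\|\le\eta,\\
\|w\|\le\rho,\quad\|f_\delta-Ay\|\le\delta,
\end{gather*}
for which $(\mathbb E\|u-y\|^2)^{1/2}\ge c_\nu\mathcal R$. The constant $c_\nu>0$
depends only on $\nu$.
\end{thm}

\begin{proof}
Fix a unit vector $e$, and let $z$ be uniformly distributed on the unit sphere of
$e^\perp$. We use problems in which $P$ and $f_\delta$ do not depend on $z$, and
\begin{equation}\label{fam}
Ax=Px+b\langle x,z\rangle e,\qquad y=\mu e+\ell z,
\end{equation}
with fixed numbers $b,\mu,\ell$. Each product reveals at most one linear
measurement of $z$.

Fix the random choices of the algorithm. By giving it more information, we may
assume that it makes exactly $N$ measurements, in orthonormal directions in
$e^\perp$. By induction, given the first $j$ values, the unmeasured component of
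$z$ is uniform on a sphere in a space of dimension $2N-j$. The next measurement
multiplies its mean square length by $1-1/(2N-j)$. After $N$ measurements this
component has conditional mean zero and mean square length $1/2$. So
$\mathbb E\|u-y\|^2\ge\ell^2/2$ on average over $z$, and hence for some fixed $z$.
It remains to find, for each nonzero term of \eqref{rate}, a family \eqref{fam} in
which $\ell$ is at least a constant times that term.

For the first term take $A=P=\sigma I$ with $\sigma=(\delta/\rho)^{1/(\nu+1)}$,
$f_\delta=0$, and $y=\rho\sigma^\nu z$.

For the other terms let $0<a\le1/2$ and $0\le b,\sigma\le a/2$. Let $Pe=ae$, let
$P=\sigma I$ on $e^\perp$, and define $A$ by \eqref{fam}. Then
$P=A^*-b\langle\cdot,e\rangle z$. Since $Ae=ae$ and $A^*z=\sigma z$, the operator
$P$ has the form \eqref{model} with any one of
\begin{equation}\label{three}
E=-b\langle\cdot,e\rangle z,\qquad
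S=I-\tfrac ba\langle\cdot,e\rangle z,\qquad
M=I-\tfrac b\sigma\langle\cdot,e\rangle z\quad(\sigma>0),
\end{equation}
the other two perturbations being absent.

In the basis $e,z$ the operator $A$ has the block
$\left(\begin{smallmatrix}a&b\\0&\sigma\end{smallmatrix}\right)$, and $A=\sigma I$
on the orthogonal complement. Its largest singular value $\alpha$ satisfies
$a^2+b^2\le\alpha^2\le a^2+b^2+\sigma^2\le1$. A corresponding eigenvector of $A^*A$
is $e+\kappa z$, where
$$
\kappa=\frac{ab}{\alpha^2-b^2-\sigma^2}\in\Big[\frac ba,\frac{4b}{3a}\Big].
$$
Put $\mu:=\rho a^\nu/2$, $y:=\mu(e+\kappa z)$ and $f_\delta:=\mu(a+b\kappa)e$. Then
$y=|A|^\nu w$ with $\|w\|\le\rho$, and
$$
\|f_\delta-Ay\|=\mu\kappa\sigma,\qquad \ell=\mu\kappa\ge\tfrac12\rho a^{\nu-1}b.
$$

For the term $\eps_1\rho$, use $S$ in \eqref{three}, with $a=1/2$, $b=\eps_1/4$ and
$\sigma=0$.

For the term $\eta^{\min(\nu,1)}\rho$, use $E$, with $b=\eta/4$ and $\sigma=0$.
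Take $a=1/2$ if $\nu\ge1$, and $a=\eta/2$ if $\nu<1$.

The term $\sqrt{\eps_2\rho\delta}$ is at most the first term if
$\delta>\eps_2\rho$. Otherwise use $M$, with $a=1/2$,
$\sigma=\frac14\sqrt{\delta/(\eps_2\rho)}$ and $b=\eps_2\sigma$. Then
$\mu\kappa\sigma\le\frac43\rho\eps_2\sigma^2\le\delta$ and
$\ell\ge2^{-\nu-2}\sqrt{\eps_2\rho\delta}$. This proves Theorem~\ref{tlow}.
\end{proof}

\section{Examples}\label{ex}

\subsection{An inexact factorization}

The computations in \cite{HR} use $P=(A^*A+aI)^{-1}A^*$ with $a>0$. If the
factorization has backward error $F$, then $P$ becomes $SA^*$, where
$S=(A^*A+aI+F)^{-1}$. For $\|F\|<a$ the operator $S$ is bounded and coercive,
whether or not $F$ is symmetric. So Assumption A holds with $M=I$, $\eta=0$ and
$\gamma=1$. By Theorem~\ref{trate}(a), the DSM and AB-GMRES converge to a solution
under the ordinary discrepancy principle with any $\tau>1$, for $A$ of any rank.
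The constants depend on $a$ and $\|F\|$.

\subsection{A Kaczmarz sweep}

Let $Au=(A_1u,\dots,A_mu)$. Define $Pv$ by starting from $u=0$ and making the
updates $u\mapsto u+A_i^*(v_i-A_iu)$ for $i=1,\dots,m$. Then $P=A^*(I+L)^{-1}$,
where $L$ is the strictly lower block triangular part of $AA^*$. Since
$$
\re(I+L)=I+\tfrac12\big(AA^*-\operatorname{diag}(A_iA_i^*)\big)\ge\tfrac12I,
\qquad \|L\|\le m,
$$
Assumption A holds with $S=I$, $\eta=0$, and constants depending only on $m$. Thus
both versions of GMRES, preconditioned by one sweep and with $\tau$ as in
Theorem~\ref{tgmres}, converge to the minimal-norm solution. They have the
classical optimal order for $\nu\le1$.

\subsection{The condition on the angles}

Let $A=I$ on $\mathbb R^2=\mathbb C$. Let $S$ and $M$ be multiplication by
$e^{i\omega_1}\cos\omega_1$ and $e^{i\omega_2}\cos\omega_2$, where
$0<\omega_1,\omega_2<\pi/2$. Then $\eps_j=\sin\omega_j$. If
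$\eps_1^2+\eps_2^2\ge1$, then $\|e^{-tT}y\|\ge\|y\|$ for all $t\ge0$, and the DSM
fails even for exact data. So the condition $\omega<\pi/2$ is sharp for the DSM. We
do not claim that it is sharp for GMRES.

\section{Concluding remark}

Formula \eqref{rate} shows that the cost of an unmatched adjoint depends on where
the mismatch acts. A relative error on the side of the data is harmless for
$\nu\le1$, and limits the rate to $\sqrt\delta$ for smoother solutions. A relative
error on the side of the solution preserves convergence for each injective $A$, but
leaves a worst-case error of order $\eps_1\rho$. An additive error leaves a
worst-case error of order $\eta^{\min(\nu,1)}\rho$.

Our results concern GMRES without restarts and in exact arithmetic. We have not
determined the smallest possible $\tau$ for BA-GMRES. Also, the class \eqref{model}
with $\eta=0$ does not contain every $P$ allowed in \cite{HR}. For instance, it
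excludes the adjoint of the polar factor of $A$ when the range of $A$ is not
closed.

\end{document}
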